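# Limits of Budget Allocation and Sequential Exploration for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration policies such as the Q-OCBA procedure of Zhu, Dong and Lam steer the visit frequencies of a Markov decision process (MDP) toward a target allocation, which is revised in a few stages. We determine how much any other method can save when action values are tied to within the statistical error. Performance is measured by the local asymptotic minimax regret of the recommended policy. In every communicating MDP with $m_s$ states and $m_a$ actions, no sequential procedure saves more than a factor $O(\sqrt{m_s}\log m_a)$ in sample size over the best stationary exploration policy followed by the plug-in rule. An example attains this bound up to a factor $\log m_s$. If regret is measured from the worst initial state, the largest saving is $\min\{\sqrt{m_s},(1-\gamma)^{-2}\}$ up to logarithms, where $\gamma$ is the discount factor. Finally, for every $K$, allowing $K+1$ stages instead of $K$ can save a factor $m_s^{1/(K+1)}$ up to logarithms, even with known transition probabilities.

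## 1. Introduction

We consider pure exploration in reinforcement learning (RL). An agent follows one trajectory of an MDP for $n$ steps and then recommends a policy. It is judged by the value that this policy loses against an optimal one.

Zhu, Dong and Lam (2019), henceforth ZDL, treat this as a budget allocation problem. Their limit theorems express the error of estimated Q-values through the visit frequencies of the state-action pairs. Their Q-OCBA procedure optimizes these frequencies and realizes them by a stationary policy, which is recomputed in $K$ stages. They prove convergence to the target and suggest six to ten stages. Their limit theory covers tied optimal actions, but their exploration theory does not, since the Q-OCBA criterion vanishes at a tie. Yet the MDPs near a tie are the ones that make selection difficult when $n$ is large.

In this paper, we ask how far this approach can be improved near a tie. Our main result is a lower bound for all sequential procedures at every MDP. It shows that they save at most a factor $O(\sqrt{m_s}\log m_a)$ over a fixed allocation. We then construct MDPs that nearly attain the bound, show that no fixed number of stages captures the whole gain, and identify the role of the discount factor.

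Our work complements the literature on optimal allocations for MDPs. Al Marjani et al. (2021) study fixed-confidence identification along a trajectory, and Hu et al. (2026) derive the fixed-budget error exponent of a stationary exploration policy. Both center on a unique optimal policy and seek convergence to a target allocation. Xiao et al. (2022) and Zhang et al. (2022) prove lower bounds for passive and batched exploration by hiding the route to important states in unknown transitions. In our examples all routes are known.

The closest work is that of Maiti et al. (2026) on linear bandits. They characterize fixed designs by a Gaussian width, a criterion used earlier by Katz-Samuels et al. (2020). They also show that adaptivity can gain a factor of order the square root of the dimension. Their example is a union of Euclidean balls, where one estimates the best value in each ball before searching one of them. Our Theorem 1 adapts their characterization to trajectory data, and our examples borrow their idea of evaluating before searching. We add a bound on the gain that holds for every MDP and depends polynomially only on the number of states, although there are $m_sm_a$ unknown mean rewards. We also give separations within tabular MDPs, for every number of stages. General bounds on the gain from adaptivity for linear approximation problems are given by Krieg et al. (2024).

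Section 2 sets up the problem. Section 3 bounds the gain from sequential exploration. Section 4 presents the examples. Section 5 treats the worst initial state, and Section 6 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $u\circ z$ for the coordinatewise product, $[d]$ for $\{1,\dots,d\}$, and $Z$ for a standard Gaussian vector. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ in the proofs may depend on the MDP and on the radius of the neighborhood considered.

## 2. Problem Setup

Let $\mathcal M=(\mathcal S,\mathcal A,R,P,\gamma,\rho)$ have $m_s$ states, $m_a\ge2$ actions, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. We index the $N=m_sm_a$ pairs by $i=(s,a)$. The following holds throughout.

**Assumption 1.** Rewards are bounded and, given $(s,a)$, independent of the next state. Every state can be reached from every other under some policy.

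Let $Q$ and $V^*$ be the optimal Q-values and value function of $\mathcal M$. Write $\chi^\pi=\rho^TV^\pi$ and $\chi^*=\rho^TV^*$. Define
$$\xi_i=R(s,a)+\gamma V^*(s')-Q(s,a),\qquad \sigma_i^2=\operatorname{Var}(\xi_i),$$
where $s'\sim P(\cdot|s,a)$. Let $\Pi^*$ be the set of deterministic policies that use a maximizer of $Q(s,\cdot)$ in every state. Define the discounted occupancy and the associated maximum by
$$x_i^\pi=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi\big((s_t,a_t)=i\big),\qquad H(\theta)=\max_{\pi\in\Pi^*}\langle x^\pi,\theta\rangle ,$$
where $s_0\sim\rho$. As in ZDL, the admissible allocations are
$$\mathcal W=\Big\{w>0:\ \sum_iw_i=1,\ \ \sum_aw(s,a)=\sum_iw_iP(s|i)\ \text{ for all } s\Big\}.$$
We write $\overline{\mathcal W}$ for the same set with $w\ge0$. By Lemma 1 of ZDL, each $w\in\mathcal W$ is the stationary distribution of the irreducible chain generated by $\pi_w(a|s)\propto w(s,a)$.

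For each budget $n$, a *procedure* chooses the actions along one trajectory, using the past and possibly extra randomness. It then recommends a deterministic policy $\hat\pi_n$. The starting state of this trajectory plays no role below. Let $T_i$ be the number of visits to pair $i$.

Let $\mathcal N_n(b)$ contain the MDPs $\mathcal M'$, with the same $\mathcal S,\mathcal A,\gamma,\rho$, whose law of reward and next state at each pair has chi-square divergence at most $b^2/n$ from that of $\mathcal M$. The *risk* of a procedure at $\mathcal M$ is
$$\sup_{b>0}\ \limsup_{n\to\infty}\ \sup_{\mathcal M'\in\mathcal N_n(b)}\sqrt n\ \mathbb E_{\mathcal M'}\big[\chi^*(\mathcal M')-\chi^{\hat\pi_n}(\mathcal M')\big].\tag{1}$$
This is ZDL's "future regret" in the local minimax form used by Hirano and Porter (2009). The procedure may depend on $\mathcal M$ but not on $\mathcal M'$. A ratio of squared risks is a ratio of the sample sizes needed for equal regret.

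We compare the infimum of (1) over three classes.

- $\mathcal R_{\rm seq}$ is the infimum over all procedures.
- $\mathcal R_{\rm alloc}$ is the infimum over *allocation rules*. These are the procedures for which, under $\mathcal M$, $T/n$ converges in probability to a nonrandom vector.
- $\mathcal R_K$ is the infimum over *$K$-stage procedures*. These see states as they occur, but receive the accumulated rewards only at $K$ times of their choosing, the last being $n$.

ZDL's Algorithm 1 with $K$ iterations is a $K$-stage procedure, whatever criterion it optimizes.

## 3. Quantifying the Gain from Sequential Exploration

### 3.1. Allocation Rules under Non-Unique Optimal Policies

For $w\in\mathcal W$, put $u_i=\sigma_i/\sqrt{w_i}$ and
$$G(w)=\mathbb E\,H(u\circ Z),\qquad G^*=\inf_{w\in\mathcal W}G(w).$$
The map $u\mapsto\mathbb EH(u\circ Z)$ is convex and even in each coordinate, so it is nondecreasing on $u\ge0$. Hence $G$ is convex and nonincreasing on the positive orthant.

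**Theorem 1.** *We have $0.3\,G^*\le\mathcal R_{\rm alloc}\le G^*$. Running $\pi_w$ and recommending an optimal policy of the empirical MDP has risk at most $G(w)$.*

Thus minimizing $G$ is a convex replacement for the Q-OCBA criterion at a tie. A stationary policy and the plug-in rule are optimal, up to a constant, among all procedures whose visit frequencies converge.

### 3.2. A Lower Bound for All Procedures

**Theorem 2.** *For every $\mathcal M$,*
$$\mathcal R_{\rm alloc}^2\le (G^*)^2\le C\sqrt{m_s}\,\log m_a\ \mathcal R_{\rm seq}^2 .$$

The constant does not depend on the discount factor, the variances or the travel times between states. The proof uses three lemmas. Define
$$D(w)=\max_{\pi,\pi'\in\Pi^*}\sum_i\frac{\sigma_i^2(x_i^\pi-x_i^{\pi'})^2}{w_i},\qquad D^*=\inf_{w\in\mathcal W}D(w).$$
The first lemma is a standard two-point bound.

**Lemma 1.** $\mathcal R_{\rm seq}\ge\sqrt{D^*}/8$.

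The second bounds what a sequential procedure can learn about a product prior.

**Lemma 2.** *Let $w\in\mathcal W$ have $D(w)>0$. Let $\zeta$ have independent, bounded, centered coordinates with $\sum_i\mathbb E[\zeta_i^4]\,\tilde w_i/w_i\le J$ for all $\tilde w\in\overline{\mathcal W}$. Then*
$$\mathcal R_{\rm seq}\ge\frac{(\mathbb EH(u\circ\zeta))^2}{16\sqrt{J\,D(w)}} .$$

Multiplying these bounds cancels $D$. The choice $\zeta=Z$ leads to $J$ of order $N$, and so only to a factor $\sqrt{m_sm_a}$. To do better we need a prior that perturbs about one action per state and still makes $H$ large. This is delicate because changing one action alters how often every state is visited. The next lemma supplies such a prior.

**Lemma 3.** *Let $u\ge0$, and let $\bar x$ be in the convex hull of $\{x^\pi:\pi\in\Pi^*\}$. Put*
$$q(s,a)=\frac{\bar x(s,a)u(s,a)}{\sum_{a'}\bar x(s,a')u(s,a')},$$
*with $0/0=0$. If the $B_i$ are independent Bernoulli variables with means $q_i/2$, then*
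$$\mathbb E\,H\big(u\circ(B-q/2)\big)\ge\frac1{12}\sum_i\bar x_iu_i(1-q_i).$$

Its proof orders the Bellman constraints at each state, in the spirit of constraint sampling for linear programs (Clarkson 1995). The prior depends on $w$, while a good $w$ depends on the prior. We reconcile them by a fixed point of the proportionally fair allocation of Kelly (1997).

## 4. Examples with a Large Gain

### 4.1. A Layered MDP

Fix $K\ge1$ and $m_a\ge3$. Let $m\ge2$ and $d=2^L\ge6m$ be powers of two. We first describe $\mathcal M(K,m,d)$ in terms of *nodes* and *options*.

Layer $0$ is a single root $o$. For $1\le j\le K$, layer $j$ has the nodes $(\omega,y)$ with $\omega\in[d]^j$ and $y\in[m]$. The root has the empty string as its $\omega$. A node in layer $j$ has $A_j$ options, where $A_j=m$ for $j<K$ and $A_K=m_a-1$. For $j<K$, option $a$ at $(\omega,y)$ leads to $((\omega,\omega'),a)$ with $\omega'$ uniform on $[d]$. All options in layer $K$ lead to the root.

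The nodes are realized by states as follows.

- A node in layer $j<K$ is a complete binary tree with $m$ leaves, descended by actions 1 and 2. At leaf $a$, action 1 *plays* option $a$ and moves to that leaf's own exit state.
- A node in layer $K$ is one state. Actions $1,\dots,m_a-1$ play its options and move to its exit state.
- At an exit state, action 1 proceeds to the next node. Action 2 returns to the state just left and pays $-1$.
- Every other action moves to the root and pays $-1$.

Let $\rho$ be concentrated on the root. In a pass from the root, the option in layer $j$ is played at a fixed time $t_j$. It pays $\pm\gamma^{-t_j}\nu_j$ with equal probabilities, where
$$\nu_j^2=\frac1{A_j\,d^{\,j}} .$$
All remaining rewards are zero. A pass takes $\ell=K(\log_2m+2)+2$ steps, and we put $\beta=\gamma^\ell$.

This MDP satisfies Assumption 1 and has at most $2md^K+6m^2d^{K-1}\le3md^K$ states. Moreover $V^*=0$, and $\Pi^*$ consists of the policies that avoid the actions with sure reward $-1$.

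**Proposition 1.** *In $\mathcal M(K,m,d)$, write $\bar{\mathcal R}=(1-\beta)\mathcal R$ for each risk. There is a universal $C_0\ge6$ such that the following hold.*

*(a) If $K=1$, then $\bar{\mathcal R}_{\rm alloc}^2\ge c\,m\log m_a$.*

*(b) $\bar{\mathcal R}_K^2\ge c\,m/K^4$.*

*(c) If $p\ge2$ and $d\ge C_0pL^2m$, then $\bar{\mathcal R}_{\rm seq}^2\le CpK^3$. If also $p\ge\log\max\{m,m_a\}$, then $\bar{\mathcal R}_{K+1}^2\le CpK^3$.*

Part (c) holds because the average optimal value of $d$ nodes can be estimated almost as cheaply as the value of one. We do this by multilevel Monte Carlo (Heinrich 2001, Giles 2008), which Giles and Goda (2019) applied to expected maxima. We select options by a knockout tournament with growing budgets (compare Even-Dar et al. 2002 and Falahatgar et al. 2017). Part (b) is a pointer-chasing argument in the style of Nisan and Wigderson (1993): each stage reveals where to sample in only one more layer.

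### 4.2. Sharpness of the Bound

**Theorem 3.** *For every $\gamma\in(0,1)$, $m_s\ge C$ and $m_a\ge3$, there is an MDP with at most $m_s$ states and with $m_a$ actions for which*
$$\frac{\mathcal R_{\rm alloc}^2}{\mathcal R_{\rm seq}^2}\ge c\,\frac{\sqrt{m_s}\,\log m_a}{\log m_s}.$$

Both factors in Theorem 2 are therefore needed simultaneously. On this MDP, convergence of the visit frequencies to any fixed target forces a polynomial loss.

### 4.3. The Number of Stages

**Theorem 4.** *For every $\gamma\in(0,1)$, $K\ge1$ and $m_s\ge C^{K+1}$, there is an MDP with at most $m_s$ states and three actions for which*
$$\frac{\mathcal R_K^2}{\mathcal R_{K+1}^2}\ge c\,\frac{m_s^{1/(K+1)}}{K^3\log^4m_s}.$$

To be within a polylogarithmic factor of $\mathcal R_{\rm seq}$ on every MDP, one therefore needs $\Omega(\log m_s/\log\log m_s)$ stages. The lower bound perturbs only rewards. Since $\mathcal R_1\le G^*$, Theorem 2 shows that the exponent is sharp for $K=1$.

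## 5. Regret from the Worst Initial State

Q-OCBA aims to select well in every state. Accordingly, let $\mathcal R_{\rm alloc,\infty}$ and $\mathcal R_{\rm seq,\infty}$ be the risks obtained by using the loss $\|V^*(\mathcal M')-V^{\hat\pi_n}(\mathcal M')\|_\infty$ in (1). No state can now be ignored, and this limits the gain.

**Theorem 5.** *For every $\mathcal M$,*
$$\mathcal R_{\rm alloc,\infty}^2\le C\min\Big\{\sqrt{m_s}\log m_a,\ \frac{\log N}{(1-\gamma)^2}\Big\}\,\mathcal R_{\rm seq,\infty}^2 .$$
*Conversely, let $m_s\ge2$ and suppose $g:=\min\{\sqrt{m_s},(1-\gamma)^{-2}\}\ge C\log^3m_s$. Then some MDP with at most $m_s$ states, three actions and discount factor $\gamma$ has*
$$\mathcal R_{\rm alloc,\infty}^2/\mathcal R_{\rm seq,\infty}^2\ge c\,g/\log^4m_s .$$

The bound involving $\gamma$ is achieved by a small change to Q-OCBA. Fix one optimal policy, keep only the comparisons between tied actions, and replace their zero gaps by one. In other words, minimize the largest of ZDL's variances $\sigma^2_{\Delta Q}$ over these comparisons.

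## 6. Concluding Remarks

We have determined, up to logarithms, the largest gain of sequential exploration over budget allocation in tabular MDPs. It is $\sqrt{m_s}$ for a given initial distribution and $\min\{\sqrt{m_s},(1-\gamma)^{-2}\}$ for the worst initial state.

Three limitations remain. First, a factor $\log m_s$ separates Theorems 2 and 3. Second, we have no upper bound matching Theorem 4 for $K\ge2$. Third, the results let $n\to\infty$ with $\mathcal M$ fixed, and the sequential procedures are built for the examples. Finding a practical procedure that obtains the available gain in a general MDP is open.

## Appendix A. Proofs of the Results in Section 3

### A.1. Preliminaries

**Linearization.** Suppose that $\mathcal M'$ has no transitions that $\mathcal M$ lacks, and that its mean rewards and transition probabilities are within $\delta$ of those of $\mathcal M$. Let $\Delta(s,a)=V^*(s)-Q(s,a)$. Telescoping gives
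$$\chi^\pi(\mathcal M')-\chi^*=\langle x^\pi(\mathcal M'),\ \mathbb E_{\mathcal M'}\xi-\Delta\rangle .$$
Since $x^\pi(\mathcal M')=x^\pi+O(\delta)$ and $\mathbb E_{\mathcal M'}\xi=O(\delta)$,
$$\chi^\pi(\mathcal M')=\chi^*+\langle x^\pi,\mathbb E_{\mathcal M'}\xi\rangle+O(\delta^2)\qquad(\pi\in\Pi^*).\tag{2}$$
For small $\delta$, continuity of the Q-values shows that all optimal policies of $\mathcal M'$ lie in $\Pi^*$.

In lower bounds we may assume $\hat\pi_n\in\Pi^*$. Indeed, if $\langle x^\pi,\Delta\rangle>0$, then every member of $\Pi^*$ is better than $\pi$ for small $\delta$. Otherwise $\pi$ is suboptimal only in states that it never reaches, and we can change it there.

Uniformly over $\mathcal M'\in\mathcal N_n(b)$, the regret of $\pi\in\Pi^*$ multiplied by $\sqrt n$ is therefore
$$H(\theta)-\langle x^\pi,\theta\rangle+o(1),\qquad\theta=\sqrt n\,\mathbb E_{\mathcal M'}\xi.\tag{3}$$

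**Tilted models.** Define $\mathcal M_n(z)$ by tilting the law at each pair with $\sigma_i>0$ by a density proportional to $\exp(z_i\xi_i/(\sigma_i\sqrt n))$. This preserves Assumption 1. Expanding the cumulant generating function gives three facts, uniformly for bounded $z,z'$:

- $\mathcal M_n(z)\in\mathcal N_n(b)$ for some $b$;
- $\theta=\sigma\circ z+o(1)$;
- the Kullback–Leibler (KL) divergence between the two laws at pair $i$ is at most $(1+o(1))(z_i-z_i')^2/(2n)$.

By the chain rule, the laws of the data, including the procedure's own randomness, satisfy
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})\le(1+o(1))\sum_i\frac{\mathbb E_zT_i}{2n}(z_i-z_i')^2.\tag{4}$$

**Flow balance.** Counting entries to and exits from a state gives $\sum_a\mathbb ET_{(s,a)}=\sum_i\mathbb ET_i\,P(s|i)+O(\sqrt n)$ on $\mathcal N_n(b)$. Hence, under any prior on $\mathcal N_n(b)$, all limit points of $\mathbb ET/n$ lie in $\overline{\mathcal W}$.

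### A.2. Proof of Theorem 1

**Upper bound.** Run $\pi_w$ in any sequence $\mathcal M_n\in\mathcal N_n(b)$. Generate the outcomes at each pair in advance as an i.i.d. sequence.

The Poisson equation for the chain under $\mathcal M$ writes $T_i-nw_i$ as a martingale with bounded increments plus $O(\sqrt n)$. By the Azuma and Hoeffding inequalities and a union bound over sample sizes, there is an event $\Omega_n$ of probability $1-o(1/n)$ on which all $|T_i-nw_i|\le n^{3/5}$ and the empirical MDP is within $n^{-2/5}$ of $\mathcal M$. Regret is bounded, so the complement is negligible.

Let $\hat\theta_i$ be $\sqrt n$ times the sample mean of $\xi_i$, and let $\pi_n$ be optimal for $\mathcal M_n$. On $\Omega_n$, apply (2) to both $\mathcal M_n$ and the empirical MDP. This bounds the scaled regret by
$$\langle x^{\hat\pi_n}-x^{\pi_n},\hat\theta-\theta\rangle+o(1).$$
Let $Y_i$ be the centered sum of the first $\lfloor nw_i\rfloor$ values of $\xi_i$, divided by $\sqrt n\,w_i$. Doob's inequality gives $\mathbb E[\|\hat\theta-\theta-Y\|;\Omega_n]\to0$. The vector $Y$ is bounded in $L^2$ and converges in law to $u\circ Z$. The risk is thus at most
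$$\max_{\pi'\in\Pi^*}\mathbb E\max_{\pi\in\Pi^*}\langle x^\pi-x^{\pi'},u\circ Z\rangle=G(w).\tag{5}$$

**Lower bound.** Suppose $T/n\to w\in\overline{\mathcal W}$ under $\mathcal M$, and ignore the coordinates with $\sigma_i=0$. Let $S_{n,i}$ be the sum of $\xi_i/(\sigma_i\sqrt n)$ over the visits to $i$. By the martingale central limit theorem, $S_n$ converges in law to $\mathcal N(0,\operatorname{diag}w)$. The log-likelihood ratio of $\mathcal M_n(z)$ to $\mathcal M$ is $\langle z,S_n\rangle-\frac12\sum_iw_iz_i^2+o_P(1)$.

Pass to a subsequence along which $(S_n,\hat\pi_n)$ converges in law. Le Cam's third lemma shows that, under $\mathcal M_n(z)$, the recommendation converges in law to a randomized function of $S\sim\mathcal N(w\circ z,\operatorname{diag}w)$. This function does not depend on $z$. By (3), the risk is at least its worst expected loss $H(\sigma\circ z)-\langle x^{\hat\pi},\sigma\circ z\rangle$.

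Fix $w^0\in\mathcal W$ and $\eta>0$, and put $w'=(w+\eta w^0)/(1+\eta)\in\mathcal W$. Give the decision maker extra observations that raise the precisions to $(1+\eta)w'$. Let the $z_i$ be independent centered Gaussians with variances $9/(16(1+\eta)w_i')$. The posterior mean has the law of $\frac35z$, so the Bayes loss is
$$\Big(1-\frac35\Big)\frac34\,\frac{G(w')}{\sqrt{1+\eta}}\ge\frac{0.3\,G^*}{\sqrt{1+\eta}} .$$
Let $\eta\to0$. ∎

### A.3. Proof of Lemma 1

Assume $D^*>0$. Given a procedure, pass to a subsequence along which $\mathbb E_{\mathcal M}T/n\to w$, and define $w'$ as above. Let $y=x^\pi-x^{\pi'}$ attain $D(w')$, and put
$$z_i=\frac{\sigma_iy_i}{2w_i'\sqrt{D(w')}} .$$
By (4), $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm z})\le(1+\eta)/8+o(1)$. Pinsker's inequality bounds the total variation distance between $\mathbb P_z$ and $\mathbb P_{-z}$ by $\sqrt{1+\eta}/2+o(1)$.

For every recommendation, the limiting losses at $z$ and $-z$ are nonnegative and sum to
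$$H(\sigma\circ z)+H(-\sigma\circ z)\ge\langle y,\sigma\circ z\rangle\ge\sqrt{D^*}/2 .$$
Integrate against the minimum of the two laws. The larger expected loss is at least $\frac14\sqrt{D^*}\,(1-\sqrt{1+\eta}/2)-o(1)$. Let $\eta\to0$. ∎

### A.4. Proof of Lemma 2

Put $\Gamma=\mathbb EH(u\circ\zeta)\ge0$. Use the prior $z_i=t\zeta_i/\sqrt{w_i}$ with $t\ge0$, and let $\hat\zeta=\mathbb E[\zeta\mid\text{data}]$. Fix $\pi_0\in\Pi^*$. Since $\mathbb E\hat\zeta=0$, the scaled Bayes regret is, up to $o(1)$,
$$t\Gamma-t\,\mathbb E\langle x^{\hat\pi_n}-x^{\pi_0},u\circ\hat\zeta\rangle\ \ge\ t\Gamma-t\sqrt{D(w)\,\mathbb E\|\hat\zeta\|_2^2}.\tag{6}$$

Fix $i$, and let $f$ be the posterior mean of $\zeta_i$ given the data and all other coordinates of $\zeta$. By Jensen's inequality, $\mathbb E\hat\zeta_i^2\le\mathbb Ef^2$.

Condition on the other coordinates. Let $X,X'$ be independent copies of $\zeta_i$, and let $\mathbb P_X$ be the law of the data when $\zeta_i=X$. Put $h^2=\int(\sqrt{d\mathbb P_X}-\sqrt{d\mathbb P_{X'}})^2$. The Cauchy–Schwarz inequality gives
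$$|\mathbb E_Xf-\mathbb E_{X'}f|\le h\sqrt{2\mathbb E_Xf^2+2\mathbb E_{X'}f^2}.$$
Since $X$ is centered, a second application gives
$$\mathbb Ef^2=\tfrac12\,\mathbb E\big[(X-X')(\mathbb E_Xf-\mathbb E_{X'}f)\big]\le\sqrt{\mathbb E[(X-X')^2h^2]\ \mathbb Ef^2}.$$
By symmetry, $\mathbb Ef^2\le2\,\mathbb E[(X-X')^2h^2;\ |X|\le|X'|]$.

On this event $(X-X')^4\le16X'^4$. We now use $h^2\le\mathrm{KL}(\mathbb P_X\|\mathbb P_{X'})$, the bound (4), and the independence of $X$ and $X'$:
$$\mathbb Ef^2\le(16+o(1))\,t^2\,\mathbb E[\zeta_i^4]\,\frac{\mathbb ET_i}{nw_i}.$$
Average over the other coordinates and sum over $i$. By flow balance, $\limsup\mathbb E\|\hat\zeta\|_2^2\le16t^2J$. So (6) bounds the risk below by $t\Gamma-4t^2\sqrt{JD(w)}$. Maximizing over $t$ proves the lemma. ∎

### A.5. Proof of Lemma 3

Restrict $\mathcal M$ to its optimal actions, and let $V_B$ be the optimal value function for the rewards $u\circ(B-q/2)$. Define
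$$g_B(s,a)=V_B(s)-\gamma\sum_{s'}P(s'|s,a)V_B(s').$$
The flow equations for $\bar x$ and the Bellman inequalities give
$$H\big(u\circ(B-q/2)\big)=\rho^TV_B=\sum_i\bar x_i\,g_B(i),\qquad g_B(i)\ge u_i(B_i-q_i/2).\tag{7}$$

Fix a state $s$ with $F_s:=\sum_a\bar x(s,a)u(s,a)>0$. The other states contribute nonnegative terms to (7). Condition on the coordinates of $B$ outside $s$. Let $B^a$ agree with these coordinates and have $a$ as its only nonzero entry at $s$. Order the optimal actions at $s$ by decreasing $V_{B^a}(s)$, breaking ties by index. Write $a'\prec a$ if $a'$ comes first.

We claim that if $B(s,a')=1$ for some $a'\preceq a$, then
$$g_B(s,a)\ge u(s,a)\big(1-q(s,a)/2\big).\tag{8}$$
To see this, let $e=V_B-V_{B^a}$. Values are monotone in the rewards, so $V_B(s)\ge V_{B^{a'}}(s)\ge V_{B^a}(s)$ and $e(s)\ge0$. At any state $s'\ne s$ the two reward functions agree, so $e(s')\le\gamma\max e$. Hence $\max e=e(s)$, and
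$$g_B(s,a)-g_{B^a}(s,a)\ge(1-\gamma)e(s)\ge0 .$$
The inequality in (7), applied to $B^a$, now gives (8).

When the condition of the claim fails, we still have $g_B(s,a)\ge-u(s,a)q(s,a)/2$. Suppressing $s$, we obtain
$$\mathbb Eg_B(a)\ge u_a\Big(1-\frac{q_a}2\Big)\Big(1-\prod_{a'\prec a}\Big(1-\frac{q_{a'}}2\Big)\Big)\ge\frac{u_a}6\sum_{a'\prec a}q_{a'},$$
because $1-\exp(-t/2)\ge t/3$ on $[0,1]$. Therefore
$$\sum_a\bar x_a\,\mathbb Eg_B(a)\ge\frac{F_s}6\sum_a\sum_{a'\prec a}q_aq_{a'}=\frac{F_s}{12}\Big(1-\sum_aq_a^2\Big)=\frac1{12}\sum_a\bar x_au_a(1-q_a).$$
The right side does not depend on the order. Remove the conditioning and sum over $s$. ∎

### A.6. Proof of Theorem 2

If $D^*=0$, then the vectors $\sigma\circ x^\pi$, $\pi\in\Pi^*$, coincide, since $w\le1$. In that case $G^*=0$. Otherwise choose $w^D\in\mathcal W$ with $D(w^D)\le2D^*$.

**Choice of the allocation.** Let $x^*(\theta)$ be a measurable maximizer in the definition of $H(\theta)$. For $w\in\mathcal W$, let $\bar x(w)=\mathbb Ex^*(u\circ Z)$. This is the integral of $x^*(\sigma\circ y)$ against the positive density of $\mathcal N(0,\operatorname{diag}(1/w))$. So $\bar x$ is continuous, and its set of zero coordinates does not depend on $w$. The vector $q(w)$ of Lemma 3 is therefore continuous.

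Put $\kappa_i(w)=q_i(w)+1/m_a$, so that $\sum_i\kappa_i\le2m_s$. Let $v(w)$ maximize $\sum_i\kappa_i(w)\log v_i$ over $\overline{\mathcal W}$. The maximizer is positive, unique and continuous in $w$. Its first-order condition gives $\sum_i\kappa_i\tilde w_i/v_i\le2m_s$ for all $\tilde w\in\overline{\mathcal W}$.

Brouwer's theorem on $(w^D+\overline{\mathcal W})/2$ yields a point $w=(w^D+v(w))/2$. At this point,
$$D(w)\le4D^*,\qquad\sum_i\kappa_i\frac{\tilde w_i}{w_i}\le4m_s\quad\text{for all }\tilde w\in\overline{\mathcal W}.\tag{9}$$

**Two priors.** Let $\lambda=\sqrt{2\log m_a}\ge1$. Define
$$\zeta_i^{(1)}=\begin{cases}Z_i,&q_i>1/2,\\ \operatorname{sign}(Z_i)(|Z_i|-\lambda)_+,&q_i\le1/2,\end{cases}\qquad\zeta^{(2)}=B-q/2 .$$
The thresholded Gaussian has fourth moment at most $3\exp(-\lambda^2/2)=3/m_a$. Hence both priors satisfy $\mathbb E\zeta_i^4\le6\kappa_i$.

Let $\Gamma_k=\mathbb EH(u\circ\zeta^{(k)})$. We have $x^*\ge0$ and $|Z_i-\zeta_i^{(1)}|\le\lambda$. Together with Lemma 3, this gives
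$$G^*\le\mathbb E\langle x^*(u\circ Z),u\circ Z\rangle\le\Gamma_1+\lambda\sum_{i:\,q_i\le1/2}\bar x_iu_i\le\Gamma_1+24\lambda\Gamma_2 .$$
So $\Gamma:=\max\{\Gamma_1,\Gamma_2\}\ge G^*/(25\lambda)$.

By (9), Lemma 2 applies to both priors with $J=24m_s$. For $\zeta^{(1)}$, clip the coordinates symmetrically and let the clipping level grow. We obtain $\mathcal R_{\rm seq}\ge\Gamma^2/(160\sqrt{m_sD^*})$. Multiplying by the bound of Lemma 1 gives
$$\mathcal R_{\rm seq}^2\ge\frac{\Gamma^2}{1280\sqrt{m_s}}\ge\frac{c\,(G^*)^2}{\sqrt{m_s}\log m_a}.\qquad∎$$

## Appendix B. Proofs of the Results in Section 4

For an option $a$ at a node $v$ in layer $j$, let $\mu(v,a)$ be $\gamma^{t_j}$ times its mean reward under $\mathcal M'$. Set $U(v)=\max_aU(v,a)$. In layer $K$, let $U(v,a)=\mu(v,a)$. In earlier layers, let $U(v,a)$ be $\mu(v,a)$ plus the average of $U$ over the $d$ successors of the option.

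A policy $\pi\in\Pi^*$ selects an option $\pi(v)$ at each node. Its *one-pass regret* is
$$\sum_{j=0}^K\mathbb E^\pi\big[U(v_j)-U(v_j,\pi(v_j))\big],\tag{10}$$
where $v_0=o,v_1,\dots,v_K$ follow the transitions of $\mathcal M$. By (2), the regret in $\mathcal M'\in\mathcal N_n(b)$ is (10) divided by $1-\beta$, plus $O(1/n)$.

### B.1. Proof of Proposition 1(a)

Bounding the maximum over root options by their average gives
$$(1-\beta)G(w)\ge\frac1{md}\sum_{v\text{ in layer }1}\mathbb E\max_{a\le A_1}\frac{\nu_1Z_{v,a}}{\sqrt{w_{v,a}}}.$$
The right side is convex and nonincreasing in the $w_{v,a}$, whose sum is at most one. It is invariant under permutations of the nodes and of the options within a node. So it is at least its value at $w_{v,a}=1/(mdA_1)$. That value is $\sqrt m\,\mathbb E\max_{a\le m_a-1}Z_a\ge c\sqrt{m\log m_a}$. Apply Theorem 1. ∎

### B.2. Proof of Proposition 1(b)

Put $\alpha=1/(16K)$ and $\epsilon=\alpha^2\sqrt{m/n}$. Independently at each node $v$, mark a uniformly random option $a_v$. Bias the signs of the rewards so that $\mu(v,a)=\epsilon\mathbf 1(a=a_v)$. These MDPs lie in $\mathcal N_n(b)$ for a fixed $b$.

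Let $\mathcal F_0$ contain the procedure's randomness and all transition randomness, generated in advance. Let $\mathcal F_r$ also contain the rewards received in the first $r$ stages. Let $T^r(v)$ count the plays at $v$ in these stages, with $T^0=0$. Then $T^{r+1}$ is $\mathcal F_r$-measurable. Given $\mathcal F_r$, the marks are independent, because the likelihood is a product of factors that each involve one node.

Draw $\omega_1,\dots,\omega_K$ uniformly from $[d]$, independently of each other and of everything else. Define the marked path by $v_0=o$ and $v_{r+1}=((\omega_1,\dots,\omega_{r+1}),a_{v_r})$. Let
$$h_r=\frac{\alpha^2}{\epsilon^2d^{\,r}},\qquad E_r=\{T^r(v_r)>h_r\}.$$

**A lightly sampled node hides its mark.** For $v$ in layer $r$, let $S_v$ be an $\mathcal F_r$-measurable set of at most $\phi A_r$ options. We claim that, for large $n$,
$$\mathbb P(a_{v_r}\in S_{v_r},\ E_r^c)\le\phi+\alpha.\tag{11}$$
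Condition on $\mathcal F_0$, the $\omega_j$ and the marks in earlier layers. This fixes $v_r=v$. Condition also on all remaining marks except $a_v$, which stays uniform. Stop the experiment just before the number of plays at $v$ would exceed $h_r$. Each event $\{a\in S_v,\ T^r(v)\le h_r\}$ is determined by the stopped history.

Let $\mathbb P_a$ be the law of this history when $a_v=a$, and let $\mathbb P_0$ be its law with no mark at $v$. Each play of $a$ contributes $-\frac12\log(1-\epsilon^2/\nu_r^2)\le\epsilon^2/\nu_r^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Hence
$$\frac1{A_r}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{h_r\epsilon^2}{A_r\nu_r^2}=\alpha^2 .$$
Under $\mathbb P_0$, the events above have average probability at most $\phi$. The Pinsker and Jensen inequalities give (11).

**A hidden mark leaves the next node lightly sampled.** For $r<K$, take
$$S_v=\{a:\ \mathbb P(a_v=a\mid\mathcal F_r)>1/(\alpha m)\}.$$
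This set has at most $\alpha m$ elements. By conditional independence of the marks, every node $v'$ in layer $r+1$ satisfies
$$\mathbb P(v_{r+1}=v',\ a_{v_r}\notin S_{v_r}\mid\mathcal F_r)\le\frac1{d^{\,r+1}\alpha m}.$$
The counts $T^{r+1}$ are $\mathcal F_r$-measurable and sum to at most $n$. Markov's inequality therefore gives
$$\mathbb P(E_{r+1},\ a_{v_r}\notin S_{v_r})\le\frac{n}{h_{r+1}d^{\,r+1}\alpha m}=\alpha .$$
With (11), this yields $\mathbb P(E_{r+1})\le\mathbb P(E_r)+3\alpha$. Since $E_0$ is empty, $\mathbb P(E_K)\le3/16$.

Finally, apply (11) with $r=K$, $S_v=\{\hat\pi_n(v)\}$ and $\phi=1/2$. It gives $\mathbb P(\hat\pi_n(v_K)=a_{v_K})\le3/4$. A pass collects all $K+1$ marks only if it follows the marked path and plays $a_{v_K}$. So the expected one-pass regret is at least $\epsilon/4$, and $\bar{\mathcal R}_K\ge\sqrt m/(1024K^2)$. ∎

### B.3. Proof of Proposition 1(c)

Say that a function of the option means has *cost* $\tau$ if, for all $t$ above a threshold independent of the means, it has an estimator that

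- uses at most $t$ plays,
- has $L^p$ error at most $\sqrt{\tau/t}$, and
- switches between options a number of times that is bounded independently of $t$.

All calls to estimators use fresh plays and fresh randomness. For independent centered variables, symmetrization and Khintchine's inequality give
$$\Big\|\sum_kX_k\Big\|_p^2\le4p\sum_k\|X_k\|_p^2.\tag{12}$$
Thus $\mu(v,a)$ has cost $Cp\nu_j^2$ in layer $j$. By splitting the budget, a sum of two quantities with costs $\tau_1,\tau_2$ has cost $4(\tau_1+\tau_2)$.

**Averages.** The average of $d=2^L$ quantities of cost $\tau$ has cost $CpL^2\tau$.

To prove this, let $b_l=2^lt/(3Ld)$. At level $0$, estimate each quantity with budget $b_0$ and take the average. At level $l=1,\dots,L$, draw $d/2^l$ independent uniform indices. For each, subtract an estimate with budget $b_{l-1}$ from one with budget $b_l$, and average these differences. Add all levels. The total budget is $db_0(1+3L/2)\le t$.

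The expectations telescope, so the bias is at most $\sqrt{\tau/b_L}=\sqrt{3L\tau/t}$. Each centered term at level $l$ has norm at most $6\sqrt{\tau/b_l}$ and weight $2^l/d$. Each level thus contributes at most $36\tau/(db_0)=108L\tau/t$ to the sum in (12). Summing over the $L+1$ levels proves the claim.

**Maxima.** Given $A$ quantities of cost $\tau$, we can use $t$ plays to select one whose shortfall from the maximum has $L^p$ norm at most $C\sqrt{A\tau/t}$. Moreover, the maximum has cost $CA\tau$.

To prove this, repeat some quantities so that their number $A'<2A$ is a power of two, and run a knockout tournament. In round $r=0,1,\dots$, estimate each survivor with budget $b_r'=2^{r/2}t/(4A')$, and keep the one with the larger estimate in each pair. The total budget is at most $t$.

In round $r$, the best surviving value falls by at most the sum of the absolute errors of the best survivor and its opponent. These two are determined before the round, so the fall has norm at most $2\sqrt{\tau/b_r'}$. Summing the geometric series bounds the shortfall. To estimate the maximum, select with half the budget and estimate the winner with the other half.

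If $p\ge\log A$, we may instead give each quantity budget $t/A$ and take the largest estimate. The largest error has norm at most $A^{1/p}\sqrt{A\tau/t}$, which gives the same conclusions. We call this the *one-shot* version.

**The procedure.** Let $\tau_j$ be the cost obtained for $U(v,a)$ in layer $j$. For a universal $C_1$, the rules above give
$$\tau_K\le C_1p\nu_K^2,\qquad\tau_j\le C_1\big(p\nu_j^2+pL^2A_{j+1}\tau_{j+1}\big).$$
Since $A_{j+1}\nu_{j+1}^2=m\nu_j^2/d$, induction gives $\tau_j\le2C_1p\nu_j^2$ whenever $d\ge2C_1pL^2m$.

Proceed in phases $j=0,\dots,K$. The options already selected lead to exactly $d^j$ nodes in layer $j$. At each of them, select an option with budget $n/(3(K+1)d^j)$. The expected shortfall is at most
$$C\sqrt{A_j\tau_j(K+1)d^j/n}\le C\sqrt{pK/n}.$$
Extend these selections to a policy in $\Pi^*$. By (10), its expected one-pass regret is at most $C\sqrt{pK^3/n}$.

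It remains to fit the plays into one trajectory. Repeated plays of an option take two steps each, through its exit state, for at most $2n/3$ steps in total. To switch options, take uniformly random actions until the required state is reached. The number of switches is bounded in $n$. Each takes a time with a geometric tail, uniformly over $\mathcal N_n(b)$ for large $n$. So the budget is exceeded with exponentially small probability.

With the one-shot version, all plays of a phase are scheduled when the phase begins. The procedure then has $K+1$ stages. ∎

### B.4. Proofs of Theorems 3 and 4

All risks in these MDPs are positive by Lemma 1.

For Theorem 3, take $K=1$ and $p=2$. Let $d$ and $m$ be the largest powers of two not exceeding $\sqrt{m_s}\log m_s$ and $c'\sqrt{m_s}/\log m_s$, respectively. For a small universal $c'$, we have $3md\le m_s$ and $d\ge2C_0L^2m$. Parts (a) and (c) of Proposition 1 give a ratio of at least $cm\log m_a$.

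For Theorem 4, let $d=2^L$ be the largest power of two with $d^{K+1}\le m_s$. Take $p=L$, and let $m$ be the largest power of two not exceeding $d/(C_0L^3)$. The hypothesis ensures $m\ge2$, and $3md^K\le m_s$. Parts (b) and (c) give a ratio of at least
$$\frac{cm}{K^7L}\ge\frac{cd}{K^7L^4}.$$
Now use $d\ge\frac12m_s^{1/(K+1)}$ and $KL\le\log_2m_s$. ∎

## Appendix C. Proof of the Result in Section 5

**Upper bound.** Let $x_s^\pi$, $G_s$ and $D_s$ refer to the initial state $s$, and put $D_\infty=\max_sD_s$. In the proof of Lemma 1, choose the initial state that attains $D_\infty(w')$. This gives
$$\inf_wD_\infty(w)\le64\,\mathcal R_{\rm seq,\infty}^2.\tag{13}$$
The proof of (5) applies to all initial states at once. It bounds the risk of $\pi_w$ with the plug-in rule by
$$\max_{\pi'\in\Pi^*}\mathbb E\max_s\max_{\pi\in\Pi^*}\langle x_s^\pi-x_s^{\pi'},u\circ Z\rangle.\tag{14}$$

For fixed $s$ and $\pi'$, the innermost maximum has mean $G_s(w)$ and is $\sqrt{D_\infty(w)}$-Lipschitz in $Z$. Gaussian concentration bounds (14) by
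$$\max_sG_s(w)+\sqrt{2D_\infty(w)\log m_s}.$$
For any reward vector, one policy is optimal from all states, so $G=\sum_s\rho(s)G_s$. This is linear in $\rho$ and convex in $w$. The minimax theorem and Theorem 2 give
$$\inf_w\max_sG_s(w)=\max_\rho\inf_w\sum_s\rho(s)G_s(w)\le Cm_s^{1/4}\sqrt{\log m_a}\ \mathcal R_{\rm seq,\infty}.$$
Average a nearly optimal allocation for this problem with one for (13). This increases each of the two terms by a factor of at most $\sqrt2$, and proves the first bound.

For the second bound, fix $\pi_0\in\Pi^*$. For optimal actions $a$, let $\Lambda(s,a)=Q^{\pi_0}(s,a)-V^{\pi_0}(s)$, computed with the rewards $u\circ Z$. Its variance is ZDL's $\sigma_{\Delta Q}^2(s,\pi_0(s),a)$, with $\pi_0$ as the optimal policy. Telescoping gives
$$\langle x_s^\pi-x_s^{\pi_0},u\circ Z\rangle=\langle x_s^\pi,\Lambda\rangle .$$
Let $\pi$ differ from $\pi_0$ only by using $a$ at $s$. The right side is then $x_s^\pi(s,a)\Lambda(s,a)$ with $x_s^\pi(s,a)\ge1$. Hence $\operatorname{Var}\Lambda(s,a)\le D_\infty(w)$.

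The same identity bounds (14) by
$$\frac{2\,\mathbb E\max_i|\Lambda_i|}{1-\gamma}\le\frac{2\sqrt{2\log(2N)\max_i\operatorname{Var}\Lambda_i}}{1-\gamma}.$$
Minimize over $w$ and use (13).

**Example.** Take $\mathcal M(1,m,d)$ with $m_a=3$, and let $p=\log m_s$. Let $d$ and $m$ be the largest powers of two not exceeding $\sqrt{m_s}$ and $c'g/\log^3m_s$, respectively. Since $1-\beta\le(\log_2m+4)(1-\gamma)$, a small universal $c'$ ensures
$$3md\le m_s,\qquad d\ge C_0pL^2m,\qquad m(1-\beta)^2\le1/2 .$$
The hypothesis gives $m\ge2$, and hence $\beta\ge1/2$. By Proposition 1(a), $\mathcal R_{\rm alloc,\infty}\ge c\sqrt m/(1-\beta)$.

Run the one-shot procedure of Section B.3 with budget $n/2$. Use the remaining steps to play each option in layer 1 a further $\lfloor n/(12md)\rfloor$ times. At the nodes where the procedure made no selection, choose by these sample means. At each state of the root's tree, move toward the leaf below it with the largest estimate of $U(o,a)$, breaking ties by index.

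These choices use at most $m_s$ estimates, each with $L^p$ error at most $C\sqrt{pm/n}$. Their largest absolute error $e_{\max}$ therefore has mean at most $C\sqrt{pm/n}$. From any state, the loss before the next return to the root is at most $4e_{\max}/\beta+O(1/n)$. The loss afterward is at most the regret from the root. Hence
$$\mathcal R_{\rm seq,\infty}\le C\sqrt p\Big(\sqrt m+\frac1{1-\beta}\Big)\le\frac{C\sqrt p}{1-\beta}.$$
The ratio of squared risks is at least $cm/p\ge c\,g/\log^4m_s$. ∎
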